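# Hamiltonian MixFlows with a steep shift: ergodicity, convergence rates, and discretization error

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed variational flows (MixFlows) converge when their flow map is ergodic. For the deterministic Hamiltonian map introduced with them, ergodicity has remained a hypothesis. We prove it when the shift in the momentum refreshment is linear in the position, up to a bounded smooth term. We assume Gaussian momentum and a log target with bounded second and third derivatives. First, with exact dynamics and an integration time below an explicit bound, the map is ergodic once the slope of the shift exceeds a dimension-free threshold. Both conditions are sharp for a Gaussian target. Second, suppose that the integration time is short, Hamiltonian Monte Carlo (HMC) has a spectral gap, and the slope is polynomially large. Then trajectory averages of every square-integrable function of position have nearly the same variance as under HMC. For references with a bounded, Lipschitz, nonconstant density ratio, the total variation error at flow length $N$ has exact order $N^{-1/2}$. Third, for leapfrog dynamics with a short integration time, a drift condition and a large slope, we bound the error of the position marginal uniformly in $N$. For non-Gaussian targets and small step sizes, the ELBO of the same flow nevertheless diverges linearly in $N$.

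## 1 Introduction

Markov chain Monte Carlo (MCMC) becomes exact with enough computation, but it does not supply the density of its output. Variational inference supplies a density, and hence an evidence lower bound (ELBO), but its accuracy is usually limited by the chosen family. Xu, Chen and Campbell (2023) combined these advantages by averaging the pushforwards of a reference distribution under the first $N$ iterates of a map. The resulting MixFlow has a tractable density. It converges in total variation if the map preserves the target and is ergodic. Their map imitates HMC, with the random momentum draw replaced by a deterministic shift of the momentum's distribution function.

That work leaves three questions open. Ergodicity of the map is assumed. No rate is proved, although $O(1/N)$ is suggested. Finally, the error bound for a discretized map grows linearly in $N$, and it is unclear whether the samples really deteriorate. The first question is the main obstacle, because deterministic dynamics can have invariant islands even when the corresponding Markov chain mixes rapidly.

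We answer these questions for shifts containing a term $Kx$ linear in the position. Throughout, the momentum is Gaussian and the log target has bounded second and third derivatives. Write $M_2$ for the bound on its Hessian, $L$ for the integration time, and $\varpi=3.14159\ldots$, since $\pi$ denotes the target.

**The first contribution** is a proof of ergodicity (Theorem 4.1). With exact dynamics and $L\sqrt{M_2}<\varpi$, the map is ergodic for every slope $K$ above an explicit threshold. For a purely linear shift and $L^2M_2\le1$, it suffices that $LK>2.2$, in every dimension. No convexity or tail condition is needed. For a Gaussian target, neither the bound on $L$ nor the threshold on $K$ can be relaxed (Proposition 4.2).

**The second contribution** is a comparison with HMC (Theorem 4.3). Suppose that $L^2M_2\le1$, HMC has spectral gap $\gamma$, and $LK$ exceeds a polynomial in the dimension, $1/\gamma$ and the smoothness constants. Then the deterministic map has exponentially decaying correlations. It also reproduces the HMC variance of every square-integrable function of position, at every trajectory length, to a prescribed relative accuracy. For references with a bounded, Lipschitz, nonconstant density ratio, the total variation error has order $N^{-1/2}$, so the rate $O(1/N)$ fails (Corollary 4.4).

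**The third contribution** concerns the leapfrog map (Theorem 4.6). Under $L^2M_2\le1$ and a drift condition, the position marginal at large $K$ is within $O(N^{-1}+K^{-1/2})$ of the stationary law of uncorrected HMC. For every non-Gaussian target and small step size, however, the joint ELBO tends to $-\infty$ linearly once $K$ is large enough.

**Related work.** Deterministic refreshment through distribution functions is due to Murray and Elliott (2012) and Neal (2012). The samplers of Ver Steeg and Galstyan (2021) and Neklyudov et al. (2021) also rely on an ergodic hypothesis. Such hypotheses can fail, as Legoll et al. (2007) proved for the Nosé–Hoover thermostat. Klages et al. (2000) studied numerically a thermostat that applies chaotic maps to transformed velocities. The closest guarantees for MixFlows are those of Xu and Campbell (2025). They avoid the hypothesis by using a stored sequence of independent random shifts, and leave the ergodicity of a fixed map open. Our map has no random parameters and no auxiliary chaotic variable.

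The proofs adapt several classical ideas. Coding orbits by a contraction argument comes from the anti-integrable limit (Aubry and Abramovici, 1990) and the sawtooth map (Percival and Vivaldi, 1987), whose ergodicity on the two-torus was proved by Chernov (1992). We use the argument of Hopf (1939), memory kernels in the sense of Zwanzig (1961), and a high-temperature expansion in the spirit of Bricmont and Kupiainen (1996). The boundary value description of HMC is used by Bou-Rabee and Eberle (2023). The link between entropy production and phase-space contraction is discussed by Ruelle (1996).

## 2 Background

### 2.1 MixFlows

Given a target $\bar\pi$, a reference $\bar q_0$ and an invertible map $T$, the MixFlow of length $N$ is
$$q_N=\frac1N\sum_{n=0}^{N-1}T^n\bar q_0 .$$
Its ELBO equals a constant minus $\mathrm{KL}(q_N\|\bar\pi)$. A measure-preserving map is *ergodic* if every invariant set has probability 0 or 1. If $T$ is measure-preserving and ergodic for $\bar\pi$ and $\bar q_0\ll\bar\pi$, then $\mathrm{TV}(q_N,\bar\pi)\to0$ (Xu, Chen and Campbell, 2023).

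### 2.2 The Hamiltonian map

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, let $m=\mathcal N(0,I)$, and put $\bar\pi=\pi\otimes m\otimes\mathrm{Unif}[0,1)$. Let $R$ be the standard normal distribution function, applied coordinatewise. Fix an irrational $\xi$ and a shift function $z$, also applied coordinatewise. The map $T(x,\rho,u)=(x',\rho'',u')$ is
$$(x',\rho')=H(x,\rho),\qquad u'=u+\xi \bmod 1,\qquad \rho''=R^{-1}\big(R(\rho')+z(x',u')\bmod 1\big).$$
It is defined and invertible off a null set. We write $(x_j,\rho_j,u_j)$ for its iterates.

There are two choices of $H$. The *exact* map is the time-$L$ flow of $\dot x=\rho$, $\dot\rho=-\nabla V(x)$. In this case, for each fixed $u$, the update of $(x,\rho)$ preserves $\pi\otimes m$. The *leapfrog* map takes $L/\epsilon\in\mathbb N$ leapfrog steps of size $\epsilon$.

Drawing a fresh $\rho\sim m$ before each application of $H$ gives a Markov chain on positions, with kernel $P$. This is exact HMC in the first case and uncorrected HMC in the second.

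## 3 MixFlows with a steep shift

This section applies to both choices of $H$. All proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1.** $V\in C^3$, with $\|\nabla^2V\|\le M_2$ and $\|\nabla^3V\|\le M_3$ in operator norm. For the exact map, $L^2M_2<\varpi^2$. For the leapfrog map, $L^2M_2\le1$.

**Assumption 2.** $z(x,u)=Kx+\zeta(x,u)$, where $\zeta$ is Borel, $C^2$ in $x$, and satisfies $|\zeta|\le1$, $|\partial_x\zeta|\le\beta_1$ and $|\partial_x^2\zeta|\le\beta_2$.

The derivative bounds on $V$ hold, for example, for logistic regression with a Gaussian prior, Student-$t$ regression with Cauchy priors, and finite Gaussian mixtures with a common covariance. One may take $\zeta=0$, or the original shift $\zeta=\frac12\sin(2x+u)+\frac12$. We write
$$\Gamma=1+L^3M_3+L\beta_1+L^2\beta_2 .$$

### 3.2 Orbits as integer sequences

Two consecutive positions determine the momenta between them.

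**Lemma 3.1.** *Under Assumption 1 there are $C^2$ maps $A,B:\mathbb R^{2d}\to\mathbb R^d$ such that*
$$H(x,\rho)=(y,\rho')\iff \rho=A(x,y)\ \text{ and }\ \rho'=B(x,y).$$
*Their partial derivatives in $x$ and in $y$ have norm at most $\Lambda/L$. Here $\Lambda=1+\frac{L^2M_2}{3(1-L^2M_2/\varpi^2)}$ for the exact map and $\Lambda=11/7$ for the leapfrog map.*

Consequently $P$ has the positive continuous density
$$P(x,y)=m(A(x,y))\,|\det\partial_yA(x,y)|.$$
On tuples of positions we use the norm $\max_j|x_j|$, where $|\cdot|$ is Euclidean. Define the threshold
$$K_\star=\frac{\mathrm{Lip}(A)+\mathrm{Lip}(B)}{\sqrt{2\varpi}}+\beta_1\ \le\ \frac{4\Lambda}{\sqrt{2\varpi}\,L}+\beta_1 .$$

Fix $u_0$, and hence every $u_j$. For any sequence of positions, put
$$s_j=Kx_j+F_j,\qquad F_j=R(B(x_{j-1},x_j))-R(A(x_j,x_{j+1}))+\zeta(x_j,u_j).\tag{1}$$
By the definition of $T$, the sequence is an orbit, with $\rho_j=A(x_j,x_{j+1})$, exactly when every $s_j$ lies in $\mathbb Z^d$. We then write $k_j=s_j$ and call these integer vectors the *symbols* of the orbit.

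The function $F_j$ is $K_\star$-Lipschitz and $|F_j|\le2\sqrt d$. So for $K>K_\star$ we can solve (1) for the positions. On an integer interval $[a,b]$, the *data* are $x_a$, $x_b$ and $s=(s_j)_{a<j<b}$. On $\mathbb Z$, the data are all the $s_j$.

**Lemma 3.2.** *Suppose Assumptions 1 and 2 hold and $K_\star/K\le\lambda<1$, with $K>0$.*

1. *For any data, (1) has exactly one solution. On a finite interval, the map from the interior positions to $s$ is a diffeomorphism.*
2. *Let $x,x'$ be solutions whose data agree at all sites at distance less than $r$ from $j$. At sites $i$ at distance exactly $r$, suppose that boundary values agree and $|s_i-s_i'|\le\sqrt d$. Then $|x_j-x_j'|\le5\sqrt d\,\lambda^r/K$.*

In particular, every sequence of symbols belongs to exactly one orbit.

### 3.3 The law of an orbit

Let $J_{a,b}>0$ be the Jacobian determinant of the diffeomorphism in Lemma 3.2, with $J_{a,a+1}=1$. Evaluating at the solution with the given data, define
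$$W_{a,b}(x_a,s,x_b)=\frac1{J_{a,b}}\prod_{j=a}^{b-1}P(x_j,x_{j+1}).$$

**Proposition 3.3.** *Suppose Assumptions 1 and 2 hold and $K>K_\star$.*

1. *Fix $x_a$ and $u_a$, and draw $\rho_a\sim m$. The forward orbit is almost surely defined, and $(k_{a+1},\dots,k_{b-1},x_b)$ has density $W_{a,b}(x_a,k,x_b)$ with respect to counting measure times Lebesgue measure.*
2. *For $a<c<b$, with all other data fixed, $\int W_{a,b}\,ds_c=\int W_{a,c}W_{c,b}\,dx_c$.*

The transition density of the deterministic dynamics is therefore a lattice sum, and that of HMC is the corresponding integral:
$$Q_{a,b}(x_a,x_b)=\sum_{k}W_{a,b}(x_a,k,x_b),\qquad P^{b-a}(x_a,x_b)=\int W_{a,b}(x_a,s,x_b)\,ds.\tag{2}$$
The results below follow from this formula and the locality in Lemma 3.2.

## 4 Guarantees for MixFlows with a steep shift

### 4.1 Ergodicity

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, $H$ is exact, and $K>K_\star$. Then $T$ is ergodic for $\bar\pi$. Hence $\mathrm{TV}(q_N,\bar\pi)\to0$ for every $\bar q_0\ll\bar\pi$.*

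When $\zeta=0$, the variable $u$ decouples, so the map on $(x,\rho)$ alone is ergodic. The next result shows that both restrictions are needed.

**Proposition 4.2.** *Let $d=1$, $V(x)=x^2/2$ and $\zeta=0$, and let $H$ be exact.*

1. *If $L=\varpi$, then $T$ is not ergodic for any $K$.*
2. *If $L=\varpi/2$, then $K_\star=2/\sqrt{2\varpi}$, and $T$ is not ergodic for any $0<K<K_\star$.*

In the second example, HMC produces independent draws from $\pi$. Thus ergodicity of $T$ cannot be deduced from properties of the Markov chain alone.

### 4.2 Convergence rates

Write $\|\cdot\|$ for the $L^2(\pi)$ norm. We say that $P$ has *gap* $\gamma\in(0,1]$ if $\|Pf\|\le(1-\gamma)\|f\|$ whenever $\pi(f)=0$.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, $H$ is exact, $L^2M_2\le1$, and $P$ has gap $\gamma$. Fix any $u_0$, draw $(x_0,\rho_0)\sim\pi\otimes m$, and let $(Y_n)$ be the stationary HMC chain. There is an absolute constant $C_0$ such that the following hold for all mean-zero $f,g\in L^2(\pi)$.*

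1. *If $LK\ge C_0\Gamma d^{3/2}\gamma^{-2}$, then for all $n\ge0$,*
$$|\mathbb E f(x_0)g(x_n)|\le(1-\gamma/2)^n\|f\|\|g\|.$$
2. *If $0<\eta\le\frac12$ and $LK\ge C_0\Gamma d^{3/2}\eta^{-2}\gamma^{-6}$, then for all $N\ge1$,*
$$\Big|\operatorname{Var}\sum_{n<N}f(x_n)-\operatorname{Var}\sum_{n<N}f(Y_n)\Big|\le\eta\operatorname{Var}\sum_{n<N}f(Y_n).$$

No regularity of $f$ or $g$ is required, and one value of $K$ serves for all $N$. From now on the reference is $\bar q_0=q_0\otimes m\otimes\mathrm{Unif}[0,1)$.

**Corollary 4.4.** *Under the conditions of Theorem 4.3(1),*
$$\mathrm{KL}(q_N\|\bar\pi)\le\frac{4\chi^2(q_0\|\pi)}{\gamma N},\qquad \mathrm{TV}(q_N,\bar\pi)\le\sqrt{\frac{\chi^2(q_0\|\pi)}{\gamma N}}.$$
*Under the conditions of Theorem 4.3(2), if $q_0/\pi$ is bounded, Lipschitz and nonconstant, there is $c>0$ such that $\mathrm{TV}(q_N,\bar\pi)\ge c/\sqrt N$ for all $N$.*

Any Gaussian $q_0$ with covariance $vI$, $v<1/M_2$, meets the last condition. A Poincaré inequality suffices for the gap.

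**Proposition 4.5.** *Suppose Assumption 1 holds, $H$ is exact, $L^2M_2\le1$, and $\operatorname{Var}_\pi f\le C_{\rm P}\int|\nabla f|^2d\pi$ for all bounded $C^1$ functions $f$. Then $P$ has a gap $\gamma$ with $1/\gamma\le2+C\,C_{\rm P}L^{-2}(1+dL^6M_3^2)$, where $C$ is absolute.*

### 4.3 Uncorrected MixFlows

Now let $H$ be the leapfrog map, and write $\hat q_N$ for the MixFlow and $\hat q_N^{\,x}$ for its position marginal. Put $\mathcal V(x)=1+|x|^2$.

**Assumption 3.** $P\mathcal V\le a_0\mathcal V+b_0$ for some $a_0<1$ and $b_0<\infty$.

If $x\cdot\nabla V(x)\ge c|x|^2-c'$ with $c>0$, this holds for small $L$, uniformly in $\epsilon$. Indeed, the new position is $x+L\rho-\frac12L^2\nabla V(x)+O(L^3M_2(|\rho|+L|\nabla V(x)|))$.

Under Assumption 3, uncorrected HMC has a unique invariant law $\hat\pi$. Define its entropy production by
$$\sigma=\iint\hat\pi(x)P(x,y)\log\frac{\hat\pi(x)P(x,y)}{\hat\pi(y)P(y,x)}\,dx\,dy\ \ge0 .$$

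**Theorem 4.6.** *Suppose Assumptions 1–3 hold for the leapfrog map, $q_0(\mathcal V)<\infty$, and $\mathrm{KL}(q_0\|\pi)<\infty$. There is $C'<\infty$, depending only on $V,L,\zeta,q_0,a_0,b_0$, such that for all $K\ge C'$ and $N\ge1$,*
$$\mathrm{TV}(\hat q_N^{\,x},\hat\pi)\le C'\big(N^{-1}+K^{-1/2}\big),\tag{3}$$
$$\big|\mathrm{KL}(\hat q_N\|\bar\pi)-\tfrac12\sigma N\big|\le C'\big(1+NK^{-1/2}\big)+\log N.\tag{4}$$
*If $\pi$ is not Gaussian, there is $\epsilon_0>0$, depending only on $V$ and $L$, such that $\sigma>0$ whenever $\epsilon<\epsilon_0$. In that case the ELBO tends to $-\infty$ linearly in $N$ for every $K>\max\{C',(2C'/\sigma)^2\}$.*

Under further smoothness and contraction assumptions, $\mathrm{TV}(\hat\pi,\pi)=O(\epsilon^2)$ (Bou-Rabee and Eberle, 2023, Theorem 7 of the arXiv version). When that bound holds and Assumption 3 is uniform in $\epsilon$, taking $K\ge\max\{C',\epsilon^{-4}\}$ gives a marginal error of $O(N^{-1}+\epsilon^2)$, with no term that grows in $N$.

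### 4.4 Discussion

Xu, Chen and Campbell observed that the ELBO can peak and then fall as the flow lengthens. Theorem 4.6 gives a setting where it must eventually fall, while the position samples remain accurate. The joint ELBO can therefore be a poor guide to marginal accuracy.

The results have four main limits.

- They do not cover the Laplace momentum or the purely bounded shift used in the original experiments, nor targets with unbounded Hessian.
- For slopes above $K_\star$ but below the bound in Theorem 4.3, we prove ergodicity without a rate.
- The factor $\chi^2(q_0\|\pi)$ can be exponential in $d$. Some such cost is unavoidable, because $q_N\ge T^n\bar q_0/N$ for $n<N$ implies $\mathrm{KL}(q_N\|\bar\pi)\ge\mathrm{KL}(q_0\|\pi)-\log N$ for measure-preserving bijections.
- All statements assume exact arithmetic. A larger $K$ needs no extra gradient evaluations, but it increases sensitivity to rounding (see Xu and Campbell, 2023).

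## 5 Conclusion

With Gaussian momentum, bounded second and third derivatives of the log target, and a limited integration time, a sufficiently steep linear shift makes the exact Hamiltonian MixFlow map ergodic. The proof represents orbits as integer sequences whose law is a lattice version of the HMC path integral. At larger slopes and short integration times, the same representation transfers the spectral gap of HMC to the deterministic map. Under a drift condition, it also separates marginal from joint error for the leapfrog map. Rates near the threshold, and ergodicity for bounded shifts, remain open.

## A Proofs

Except in A.5, we rescale position and time so that $L=1$. This replaces $M_2,M_3,K,\beta_1,\beta_2$ by $L^2M_2,L^3M_3,LK,L\beta_1,L^2\beta_2$. Constants $C$ depend only on $M_2$ and are absolute when $M_2\le1$. Constants $C',c'$ may depend on other fixed quantities, but never on $u_0$ or on the length of an orbit.

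### A.1 Proof of Lemma 3.1

Let $\nu$ be Lebesgue measure on $[0,1]$ for the exact map, and the trapezoid rule with spacing $\epsilon$ for the leapfrog map. A path $X$ on the support of $\nu$ is a trajectory from $x$ to $y$ exactly when
$$X_t=(1-t)x+ty+\int\min(t,v)\,(1-\max(t,v))\,\nabla V(X_v)\,\nu(dv).$$
Its initial and final momenta are
$$A=y-x+\int(1-v)\nabla V(X_v)\,\nu(dv),\qquad B=y-x-\int v\,\nabla V(X_v)\,\nu(dv).$$

For the exact map, the integral kernel is the Dirichlet Green function, which has norm $\varpi^{-2}$ on $L^2[0,1]$. The equation is therefore a contraction. Moving one endpoint by $h$ moves $X$ in $L^2$ by at most $|h|/(\sqrt3(1-M_2/\varpi^2))$. Cauchy–Schwarz gives the stated $\Lambda$. For the leapfrog map, the kernel has norm at most $1/8$ in the supremum norm. The same argument gives $1+M_2/(2(1-M_2/8))\le11/7$.

By Grönwall's inequality or its discrete version, $H$ is $C^2$ with $\|DH\|\le C$ and $\|D^2H\|\le CM_3$. The map $\rho\mapsto y$ has a $\Lambda$-Lipschitz inverse, so its derivative is invertible. Implicit differentiation shows that $A$ and $B$ are $C^2$, with
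$$\|(\partial_yA)^{-1}\|\le C,\qquad\|D^2A\|+\|D^2B\|\le CM_3.\qquad\blacksquare$$

We record two consequences. If $(x',y')$ is within distance $h$ of $(x,y)$, then
$$|\log P(x',y')-\log P(x,y)|\le Ch\,(|A(x,y)|+h+dM_3).\tag{5}$$
Also, $K_\star\le C\Gamma$, and the derivative of $F_j$ is $C\Gamma$-Lipschitz. The latter uses $|v\odot v'|\le|v||v'|$ for coordinatewise products.

### A.2 Proof of Lemma 3.2

Write (1) as $x_j=(s_j-F_j)/K$. The right side is a $\lambda$-contraction of the complete space $\{x:|x_j-s_j/K|\le2\sqrt d/K\text{ at all interior }j\}$, which contains every solution. This gives existence and uniqueness.

On a finite interval, let $D$ be the block tridiagonal derivative of $(F_j)_{a<j<b}$ in the interior positions. Its norm is at most $\lambda K$. Hence $KI+D$ is invertible and $J_{a,b}=\det(KI+D)>0$.

Part 2 is trivial at a boundary site. At an interior site we use induction on $r$. For $r=0$,
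$$K|x_j-x_j'|\le|s_j-s_j'|+4\sqrt d\le5\sqrt d.$$
For $r\ge1$ we have $s_j=s_j'$, so $|x_j-x_j'|\le\lambda\max_{|i-j|\le1}|x_i-x_i'|$. Each such $i$ satisfies the hypothesis with $r-1$. $\blacksquare$

The determinant is also local. Expanding its logarithm gives
$$\log J_{a,b}=d(b-a-1)\log K+\sum_{a<j<b}\tau_j,\qquad\tau_j=\sum_{p\ge1}\frac{(-1)^{p+1}}p\operatorname{tr}[(D/K)^p]_{jj}.$$
Set $\tau_a=0$.

**Lemma A.1.** *If two configurations on $[a,b]$ satisfy $\min(1,|x_i-x_i'|)\le h\lambda^{(r-|i-j|)_+}$ for all $i$, then*
$$|\tau_j-\tau_j'|\le\frac{C\Gamma}{K\lambda}\cdot\frac{dh(r+1)\lambda^r}{1-\lambda}.$$

*Proof.* Write $D^p-D'^p=\sum_{n<p}D^n(D-D')D'^{\,p-1-n}$. Its $(j,j)$ block involves only block rows $i$ of $D-D'$ with $|i-j|\le p-1$. Each such row has norm at most $C\Gamma h\lambda^{(r-p)_+}$. The trace of the block is therefore at most $dp(K\lambda)^{p-1}C\Gamma h\lambda^{(r-p)_+}$ in absolute value. Divide by $pK^p$ and use $\sum_{p\ge1}\lambda^{\max(p,r)}\le(r+1)\lambda^r/(1-\lambda)$. $\blacksquare$

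### A.3 Proof of Proposition 3.3

Fix $x_a$ and consider two maps of $(x_{a+1},\dots,x_b)$.

- The map to $(s,x_b)$ is a diffeomorphism with Jacobian $J_{a,b}$.
- The map to $(x_{a+1},s)$ is injective and block triangular. Its absolute Jacobian is $\prod_{a<j<b}P(x_j,x_{j+1})$, because $|\det\partial_y(R\circ A)|=P$.

Compose the second with the inverse of the first, and fix $s=k$. This shows that $x_b\mapsto x_{a+1}$ is injective and $C^1$, with absolute Jacobian $J_{a,b}^{-1}\prod_{a<j<b}P(x_j,x_{j+1})$. Its image is the set of $x_{a+1}$ whose orbit has symbols $k$. Since $x_{a+1}$ has density $P(x_a,\cdot)$, the density formula follows.

To see that the orbit is almost surely defined, argue by induction on $b$. For fixed $k$, the contraction makes $x_{b-1}$ a 1-Lipschitz $C^1$ function of $x_b$. Hence
$$x_b\mapsto Kx_b+R(B(x_{b-1},x_b))+\zeta(x_b,u_b)$$
is a diffeomorphism. The next refreshment is undefined only when this vector has an integer coordinate, which is a null event.

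For part 2, both $s$ and $(s_{<c},x_c,s_{>c})$ are global coordinates for the interior positions. Their Jacobians are $J_{a,b}$ and $J_{a,c}J_{c,b}$. With the other $s_j$ fixed, we get $ds_c=J_{a,b}(J_{a,c}J_{c,b})^{-1}dx_c$. $\blacksquare$

### A.4 Proof of Theorem 4.1

Fix $u_0$ and put $\lambda=K_\star/K$. Let $\mu$ be the law of the two-sided symbol sequence when $(x_0,\rho_0)\sim\pi\otimes m$. Let $\mu^-$ and $\mu^+$ be the laws of $k^-=(k_j)_{j\le0}$ and $k^+=(k_j)_{j\ge1}$.

**Step 1: $\mu^-\otimes\mu^+\ll\mu$.** Take two independent orbits $x,x'$ with this law, and let $\omega,\omega'$ be their data on $[-n,n]$, $n\ge2$. Since $(x_{-n},\rho_{-n})\sim\pi\otimes m$, Proposition 3.3 shows that each has density $w=\pi(x_{-n})W_{-n,n}$.

Exchange the data at all sites $j\ge1$. This gives data $\tilde\omega,\tilde\omega'$ and solutions $\tilde x,\tilde x'$. By Lemma 3.2,
$$|\tilde x_j-x_j|\le C'\lambda^{|j|}\quad(j\le0),\qquad|\tilde x_j-x_j'|\le C'\lambda^{j}\quad(j\ge1).$$
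The same bounds hold with primed and unprimed symbols interchanged. We now bound
$$\log\frac{w(\omega)w(\omega')}{w(\tilde\omega)w(\tilde\omega')}.$$

- The factors $\pi(x_{-n})$, $\pi(x'_{-n})$ and the powers of $K$ cancel.
- By Lemma A.1, the terms $\tau_j$ contribute at most $C'\sum_j(|j|+1)\lambda^{|j|}$.
- By (5), the factors $P$ on the pair $(j,j+1)$, $j\ne0$, contribute at most $C'\lambda^{|j|}(1+|\rho_j|+|\rho_j'|)$.
- The four factors on the pair $(0,1)$ are evaluated in a compact set determined by $x_0,x_1,x_0',x_1'$. On it, $\log P$ is bounded.

Every $\rho_j$ has law $m$, so $\sum_j\lambda^{|j|}|\rho_j|$ is almost surely finite. The logarithm is therefore bounded by an almost surely finite random variable $Z$ that does not depend on $n$.

The exchange preserves the base measure. For a cylinder set $S$ of symbol sequences, any $t>0$, and $n$ large enough, it follows that
$$(\mu^-\otimes\mu^+)(S)\le\mathbb P(Z>t)+e^t\iint 1_{\{\tilde\omega\in S\}}\,w(\tilde\omega)w(\tilde\omega')=\mathbb P(Z>t)+e^t\mu(S).$$
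By the monotone class theorem, the inequality extends to all Borel sets $S$. If $\mu(S)=0$, let $t\to\infty$.

**Step 2: invariant functions are constant.** Let $f$ be bounded and Lipschitz on the state space. For every $u_0$ and every symbol sequence, evaluate on the corresponding orbit
$$f^\pm=\limsup_{N\to\infty}\frac1N\sum_{n<N}f(x_{\pm n},\rho_{\pm n},u_{\pm n}).$$
If two orbits share $u_0$ and $k^+$, then $|x_n-x_n'|\to0$ by Lemma 3.2. Also $|\rho_n-\rho_n'|\to0$, because $A$ is Lipschitz. Thus $f^+$ is a Borel function of $(u_0,k^+)$. Likewise, $f^-$ is a Borel function of $(u_0,k^-)$.

By Birkhoff's theorem, both equal $\mathbb E_{\bar\pi}[f\mid\mathcal I]$ almost surely, where $\mathcal I$ is the invariant $\sigma$-field. So for almost every $u_0$,
$$f^-(u_0,k^-)=f^+(u_0,k^+)\qquad\mu\text{-almost surely}.$$
By Step 1, this also holds when $k^-$ and $k^+$ are independent. Both sides are then almost surely constant.

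Hence $\mathbb E[f\mid\mathcal I]$ depends only on $u_0$. It is invariant under an irrational rotation, so it is constant. Bounded Lipschitz functions are dense in $L^2(\bar\pi)$, and ergodicity follows. $\blacksquare$

### A.5 Proof of Proposition 4.2

If $L=\varpi$, then $H(x,\rho)=(-x,-\rho)$, so $|x|$ is invariant.

If $L=\varpi/2$, then $H(x,\rho)=(\rho,-x)$. Thus $A(x,y)=y$ and $B(x,y)=-x$, which gives the value of $K_\star$. Put $v_1=R(x)-\frac12$ and $v_2=R(\rho)-\frac12$. Near the origin, the update is the analytic area-preserving map
$$(v_1,v_2)\mapsto\big(v_2,\ -v_1+KR^{-1}(\tfrac12+v_2)\big)=\big(v_2,\ -v_1+2v_2\cos\omega+cv_2^3+O(v_2^5)\big).$$
Here $2\cos\omega=\sqrt{2\varpi}K$, so $\omega\in(0,\varpi/2)$, and $c=\frac23\varpi\cos\omega>0$.

In the coordinate $w=v_1-e^{i\omega}v_2$, the map is $w\mapsto e^{i\omega}(w-cv_2^3)+O(|w|^5)$, with $v_2=(\bar w-w)/(2i\sin\omega)$. There are no quadratic terms. The coefficient of $w|w|^2$ in $-cv_2^3$ is $-3ic/(8\sin^3\omega)$, so the first Birkhoff coefficient is nonzero.

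We use Moser's stability theorem (Siegel and Moser, 1971). An elliptic fixed point of an analytic area-preserving planar map has arbitrarily small invariant neighborhoods if its multiplier is not a root of unity of order at most four and its first Birkhoff coefficient is nonzero. The product of such a neighborhood with $[0,1)$ is invariant and has probability strictly between 0 and 1. $\blacksquare$

### A.6 Memory kernels

From now on $M_2\le1$, and $H$ may be either map. We allow weights $w_j:\mathbb R^{2d}\to\mathbb C$ that are 1-Lipschitz, and put
$$W^w_{a,b}=W_{a,b}\prod_{j=a}^{b-1}e^{w_j(x_j,x_{j+1})}.$$
Let $\Sigma$ be counting measure on $\mathbb Z^d$. With $l=b-a$, define the kernels
$$Q^w_{a,b}=\int W^w_{a,b}\,d\Sigma^{\otimes(l-1)},\qquad G^w_{a,b}=\int W^w_{a,b}\,d(\Sigma-\mathrm{Leb})^{\otimes(l-1)}.$$
The second expression means its expansion into $2^{l-1}$ terms. Set $Q^w_{a,a}=I$, and omit the superscript when $w=0$. In particular, $G_{a,a+1}=P$. Finally, let
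$$\tilde P(x,y)=P(x,y)\,e^{1+|A(x,y)|/d},\qquad\tilde P_j=\tilde P\,|e^{w_j}|.$$

**Lemma A.2.** *There is an absolute constant $C_1$ such that, if $0<\delta\le1$ and $K\ge C_1\Gamma d^{3/2}\delta^{-2}$, then all these sums and integrals converge absolutely, and pointwise*
$$|G^w_{a,b}|\le\delta^{l-1}\,\tilde P_a\tilde P_{a+1}\cdots\tilde P_{b-1}.$$

*Proof.* The case $l=1$ is immediate. For $l\ge2$, take $\lambda=C\Gamma/K\ge K_\star/K$ and $h=5\sqrt d/K$. Both are at most $1/2$ if $C_1$ is large.

Fix $x_a$, $x_b$ and a lattice point $k$. For $\theta\in[0,1)^{d(l-1)}$, let $x(\theta)$ be the solution with $s=k+\theta$, and define
$$\phi_j(\theta)=\log P(x_j,x_{j+1})+w_j(x_j,x_{j+1})-\tau_j,\qquad\alpha_j=\inf_\theta|A(x_j,x_{j+1})|.$$
Then $W^w=K^{-d(l-1)}\exp\sum_{j=a}^{b-1}\phi_j$.

*Local decomposition.* Let $I_{j,r}=[j-r,j+1+r]\cap(a,b)$, so that $I_{j,-1}$ is empty. Write $\theta^I$ for $\theta$ with all sites outside $I$ set to zero. For $r\ge0$, put
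$$\psi_{j,r}(\theta)=\phi_j(\theta^{I_{j,r}})-\phi_j(\theta^{I_{j,r-1}}).$$
This function depends only on the sites in $I_{j,r}$, of which there are at most $2r+2$. It vanishes for large $r$, and $\sum_r\psi_{j,r}=\phi_j(\theta)-\phi_j(0)$.

The two data sets in $\psi_{j,r}$ differ only at sites $j-r$ and $j+1+r$. By Lemma 3.2, their solutions differ by at most $h\lambda^r$ at $j$ and $j+1$, and by at most $h\lambda^{(r-|i-j|)_+}$ at any site $i$. Moreover, $|A(x_j,x_{j+1})|\le\alpha_j+C$ throughout the cell. By (5) and Lemma A.1,
$$|\psi_{j,r}|\le\kappa_{j,r}:=\frac{C\Gamma d^{3/2}}K(r+1)\lambda^r\Big(1+\frac{\alpha_j}d\Big).$$
Put $t=\delta/2$. If $C_1$ is large, then $\lambda/t^2\le1/2$ and
$$\sum_{r\ge0}t^{-2r-2}\kappa_{j,r}\le\frac12\Big(1+\frac{\alpha_j}d\Big).\tag{6}$$

*Cancellation.* Expand
$$W^w(k+\theta)=W^w(k)\sum_S\prod_{(j,r)\in S}\big(e^{\psi_{j,r}(\theta)}-1\big),$$
where $S$ runs over sets of pairs $(j,r)$. On this cell, $\Sigma-\mathrm{Leb}$ is the point mass at 0 minus the uniform law. It annihilates constants and has total variation norm 2.

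A term therefore contributes to $G^w$ only if its intervals $I_{j,r}$ cover every interior site. In that case $\sum_S(2r+2)\ge l-1$, so $1\le t^{l-1}\prod_St^{-2r-2}$. The contribution of the cell is thus at most
$$|W^w(k)|\,(2t)^{l-1}\prod_{j,r}\Big(1+t^{-2r-2}(e^{\kappa_{j,r}}-1)\Big)\le|W^w(k)|\,\delta^{l-1}\exp\sum_{j,r}t^{-2r-2}\kappa_{j,r}.$$
Here we used $1+c(e^\kappa-1)\le e^{c\kappa}$ for $c\ge1$ and $\kappa\ge0$.

For every $\theta$ we also have $|W^w(k)|\le|W^w(k+\theta)|\exp\sum_{j,r}\kappa_{j,r}$. By (6), the contribution is at most
$$\delta^{l-1}\int|W^w(k+\theta)|\prod_je^{1+|A(x_j,x_{j+1})|/d}\,d\theta.$$
Sum over $k$ and change variables from $s$ to the interior positions. This cancels $J_{a,b}$ and gives the claimed bound.

The same comparison within cells bounds each mixed sum and integral of $|W^w|$ by $\tilde P_a\cdots\tilde P_{b-1}$. That kernel is finite. Indeed, $\tilde P$ has Gaussian decay in $A$, we have $|y|\le C'(1+|x|+|A(x,y)|)$, and the weights grow at most exponentially. $\blacksquare$

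Now write $\Sigma=\mathrm{Leb}+(\Sigma-\mathrm{Leb})$ at each site. Group the terms by the first site carrying Lebesgue measure, or alternatively by the last. Proposition 3.3(2), which also holds with weights, gives the renewal identities
$$Q^w_{a,b}=\sum_{c=a+1}^bG^w_{a,c}Q^w_{c,b}=\sum_{c=a}^{b-1}Q^w_{a,c}G^w_{c,b}.\tag{7}$$
Since $Q_{a,b}1=1$, induction gives $G_{a,b}1=0$ for $b-a\ge2$. For the exact map, $\pi Q_{a,b}=\pi$, and similarly $\pi G_{a,b}=0$ for $b-a\ge2$.

### A.7 Proof of Theorem 4.3

By Cauchy–Schwarz, $|\tilde Pf|^2\le\mathbb E[e^{2+2|\rho|/d}]\,Pf^2\le e^6Pf^2$. Thus $\tilde P$ has norm at most $e^3$ on $L^2(\pi)$. For $\delta\le e^{-5}$, Lemma A.2 gives
$$\vartheta:=\sum_{l\ge2}2^l\sup_a\|G_{a,a+l}\|\le C\delta.$$
The operators $P$, $Q_{a,b}$ and $G_{a,b}$ preserve mean-zero functions. Let $\|\cdot\|_0$ be the operator norm on that subspace.

For part 1, take $\delta$ to be a small absolute multiple of $\gamma$, so that $\vartheta\le\gamma/2$. With $\varrho=1-\gamma/2\ge1/2$,
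$$\sum_{l\ge1}\varrho^{-l}\sup_a\|G_{a,a+l}\|_0\le\frac{1-\gamma}{\varrho}+\vartheta\le1.$$
Induction in (7) gives $\|Q_{a,a+n}\|_0\le\varrho^n$. Since $(x_a,\rho_a)\sim\pi\otimes m$ for every $a$, we have $\mathbb Ef(x_a)g(x_b)=\pi(f\,Q_{a,b}g)$. This proves part 1.

For part 2, take $\delta$ to be a small absolute multiple of $\eta\gamma^3$, so that $\vartheta\le\eta\gamma^3/8$. Iterating (7) gives
$$Q_{a,b}-P^{b-a}=\sum_{i\ge0,\ l\ge2,\ a+i+l\le b}P^i\,G_{a+i,a+i+l}\,Q_{a+i+l,b}.$$
Hence $\sum_{b>a}\|Q_{a,b}-P^{b-a}\|_0\le2\vartheta/\gamma^2$. The two variances therefore differ by at most $4N\vartheta\|f\|^2/\gamma^2\le\eta N\gamma\|f\|^2/2$.

Exact HMC is reversible, with spectrum on mean-zero functions in $[-1+\gamma,1-\gamma]$. For $v$ in this interval, the matrix $(v^{|i-j|})_{i,j<N}$ has eigenvalues at least $(1-|v|)/(1+|v|)\ge\gamma/2$. The spectral theorem gives
$$\operatorname{Var}\sum_{n<N}f(Y_n)\ge N\gamma\|f\|^2/2,\tag{8}$$
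which completes the proof. $\blacksquare$

### A.8 Proof of Corollary 4.4

Let $g=q_0/\pi-1$ and $S_N=\sum_{n<N}g(x_n)$. Measure preservation gives $q_N/\bar\pi=1+N^{-1}\sum_{n<N}g(x_{-n})$. By stationarity,
$$\chi^2(q_N\|\bar\pi)=\frac{\mathbb ES_N^2}{N^2},\qquad\mathrm{TV}(q_N,\bar\pi)=\frac{\mathbb E|S_N|}{2N}.$$
Theorem 4.3(1), which is uniform in $u_0$, gives $\mathbb ES_N^2\le4N\|g\|^2/\gamma$. Both upper bounds follow.

For the lower bound, Theorem 4.3(2) and (8) give $\mathbb ES_N^2\ge c'N$. Hölder's inequality gives $\mathbb E|S_N|\ge(\mathbb ES_N^2)^{3/2}/(\mathbb ES_N^4)^{1/2}$. It therefore suffices to prove $\mathbb ES_N^4\le C'N^2$.

Fix $u_0$ and use the weights $w_j(x,y)=tg(x)$, for complex $t$ with $|t|\le t_0=(\|g\|_\infty+\mathrm{Lip}\,g)^{-1}$. The kernels $G^t_{a,b}$ are pointwise analytic in $t$. Lemma A.2 and the Schwarz lemma give
$$|G^t_{a,a+l}-G_{a,a+l}|\le2(|t|/t_0)\,e^l\delta^{l-1}\tilde P^l.$$
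Consequently $\sum_{l\ge1}\sup_a\|G^t_{a,a+l}-G_{a,a+l}\|\le C'|t|$.

Now take $t$ real. For $0\le a\le N$, put
$$h_a=Q^t_{a,N}1=\mathbb E\big[e^{t\sum_{j=a}^{N-1}g(x_j)}\,\big|\,x_a\big],\qquad\alpha_a=\pi(h_a).$$
Let $\alpha^*=\max_a\alpha_a$ and $v^*=\max_a\|h_a-\alpha_a\|$. By (7), $h_a=\sum_{c>a}G^t_{a,c}h_c$ for $a<N$. Taking mean-zero parts, and using $\sum_c\|G_{a,c}\|_0\le1-\gamma/2$, we obtain
$$v^*\le(1-\gamma/2)v^*+C'|t|(\alpha^*+v^*).$$
So $v^*\le C'|t|\alpha^*$ for small $|t|$.

Stationarity gives $\alpha_{a+1}=\pi(e^{-tg}h_a)$. Since $\pi(g)=0$,
$$|\alpha_a-\alpha_{a+1}|\le\alpha^*|\pi(1-e^{-tg})|+\|1-e^{-tg}\|\,v^*\le C't^2\alpha^*.$$
As $\alpha_N=1$, this yields $\alpha^*\le1+C't^2N\alpha^*$. Thus $\mathbb Ee^{\pm c'S_N/\sqrt N}\le2$ for a small $c'>0$, and the fourth moment bound follows. $\blacksquare$

### A.9 Proof of Proposition 4.5

Let $y(x,\rho)$ be the position component of $H$. Fix $x$ and a unit vector $e$, and put $v(\rho)=(\partial_\rho y)^{-1}(\partial_xy)e$. By A.1, $|v|\le C$ and $\|\nabla_\rho v\|\le CM_3$. For $f\in C_c^\infty$, Gaussian integration by parts gives
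$$\partial_ePf(x)=\mathbb E\big[f(y)\,(\rho\cdot v-\operatorname{div}v)\big].$$
The last factor has mean zero. Its second moment is $\mathbb E|v|^2+\mathbb E\operatorname{tr}((\nabla v)^2)\le I$, where $I=C(1+dM_3^2)$. Hence
$$|\nabla Pf|^2\le I\,\big(Pf^2-(Pf)^2\big).$$
The Poincaré inequality now gives $\operatorname{Var}_\pi Pf\le C_{\rm P}I(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf)$. By density, $\|P\|_0^2\le1-(1+C_{\rm P}I)^{-1}$. We may therefore take $1/\gamma=2(1+C_{\rm P}I)$. $\blacksquare$

### A.10 Proof of Theorem 4.6

Here $C'$ has only the dependence stated in the theorem. Let $\|\cdot\|_{\mathcal V}$ be the operator norm on functions with $\sup|h|/\mathcal V<\infty$.

The density $P$ is bounded below on compact sets, uniformly in $\epsilon$. We use Harris' theorem (Hairer and Mattingly, 2011): drift, together with minorization on sublevel sets of $\mathcal V$, gives a unique invariant law $\hat\pi$ and
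$$\|P^n-\hat\Pi\|_{\mathcal V}\le C'\varrho^n,\qquad\hat\Pi h=\hat\pi(h)1.$$
The constants $C'$ and $\varrho<1$ depend only on the drift and minorization constants.

**The marginal.** Since $|y|\le C'(1+|x|+|A(x,y)|)$, we have $\|\tilde P\|_{\mathcal V}\le C'$. Apply Lemma A.2 with $\delta=(C_1\Gamma d^{3/2}/K)^{1/2}$. For large $K$,
$$\sum_{l\ge2}\sup_a\|G_{a,a+l}\|_{\mathcal V}\le C'K^{-1/2}.$$
Iterating the second identity in (7), and using $G_{a,b}1=0$ for $b-a\ge2$, gives
$$Q_{0,n}-P^n=\sum_{2\le l\le j\le n}Q_{0,j-l}\,G_{j-l,j}\,(P^{n-j}-\hat\Pi).$$
Hence $\|Q_{0,n}-P^n\|_{\mathcal V}\le C'K^{-1/2}\max_{j<n}\|Q_{0,j}\|_{\mathcal V}$. For large $K$, induction shows that $\|Q_{0,n}\|_{\mathcal V}\le C'$ for all $n$. Therefore
$$\|Q_{0,n}-\hat\Pi\|_{\mathcal V}\le C'(\varrho^n+K^{-1/2}).\tag{9}$$
Integrating against $q_0$ and averaging over $n<N$ and $u_0$ proves (3).

**Energy error and entropy production.** The energy error of one application of $H$ is
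$$\Delta(x,y)=V(y)-V(x)+\tfrac12|B(x,y)|^2-\tfrac12|A(x,y)|^2.$$
Time reversibility gives $A(y,x)=-B(x,y)$, and volume preservation gives $|\det\partial_xB|=|\det\partial_yA|$. Thus
$$\log\frac{P(x,y)}{P(y,x)}=\Delta(x,y)-V(y)+V(x).\tag{10}$$
The density $\hat\pi$ is positive, continuous and bounded, and has a finite second moment. Hence $V$ and $\log\hat\pi$ are $\hat\pi$-integrable, and
$$\sigma=\iint\hat\pi(x)P(x,y)\Delta(x,y)\,dx\,dy.$$

**The joint law.** Start the orbit from $\bar q_0$. We claim that
$$|\mathbb E\Delta(x_{n-1},x_n)-\sigma|\le C'(\varrho^{n-1}+K^{-1/2}).\tag{11}$$
We have $|\Delta|\le C'(1+|x|^2+|y|^2)$ and $|\nabla\Delta|\le C'(1+|x|+|y|)$. Choose $c_1$ large and then $c_2$ large. Then
$$g_1=c_1(c_2+|x|^2+|y|^2),\qquad g_2=g_1+\Delta$$
are positive and have 1-Lipschitz logarithms.

For $g\in\{g_1,g_2\}$, take $w_{n-1}=\log g$ and all other weights zero. By (7), for fixed $u_0$,
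$$\mathbb Eg(x_{n-1},x_n)=\sum_{l=1}^nq_0Q_{0,n-l}G^w_{n-l,n}1.$$
By Lemma A.2, the terms with $l\ge2$ total at most $C'K^{-1/2}$ in absolute value. The first term is $q_0Q_{0,n-1}\bar g$, where $\bar g(x)=\int P(x,y)g(x,y)\,dy\le C'\mathcal V(x)$. Applying (9) and subtracting the results for $g_2$ and $g_1$ proves (11).

The leapfrog map preserves volume, and the other two steps of $T$ preserve $\bar\pi$. Along an orbit, each application of $T$ therefore multiplies the density ratio to $\bar\pi$ by $e^\Delta$. So
$$\mathrm{KL}(T^n\bar q_0\|\bar\pi)=\mathrm{KL}(q_0\|\pi)+\sum_{j=1}^n\mathbb E\Delta(x_{j-1},x_j).$$
By convexity and $\hat q_N\ge T^n\bar q_0/N$,
$$0\le\frac1N\sum_{n<N}\mathrm{KL}(T^n\bar q_0\|\bar\pi)-\mathrm{KL}(\hat q_N\|\bar\pi)\le\log N.$$
Together with (11), this proves (4).

**Positivity of $\sigma$.** Suppose $\sigma=0$ along a sequence $\epsilon\to0$. Each of these chains is then reversible. By (10) and continuity, $\Delta_\epsilon(x,y)-\Delta_\epsilon(x',y)$ does not depend on $y$.

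The energy error of a single leapfrog step from $X$ to $X'=X+h$ is
$$V(X')-V(X)-\tfrac12h\cdot\big(\nabla V(X)+\nabla V(X')\big)+\tfrac{\epsilon^2}8\big(|\nabla V(X')|^2-|\nabla V(X)|^2\big).$$
By the error formula for the trapezoid rule, the first three terms sum to $-\frac1{12}\nabla^3V[h,h,h]$, evaluated at a point of the segment.

Fix $x,y$. As $\epsilon\to0$, the discrete trajectory between them converges, with its momenta, to the exact one. This follows from the convergence of leapfrog for initial value problems and the uniform Lipschitz bound in Lemma 3.1. Along an exact trajectory,
$$\frac d{dt}\Big(\dot X^\top\nabla^2V(X)\dot X+|\nabla V(X)|^2\Big)=\nabla^3V(X)[\dot X,\dot X,\dot X].$$
Summing the one-step errors therefore gives
$$\epsilon^{-2}\Delta_\epsilon(x,y)\to-\tfrac1{12}\Omega(x,y)+\tfrac1{24}\big(|\nabla V(y)|^2-|\nabla V(x)|^2\big),$$
where $\Omega=B^\top\nabla^2V(y)B-A^\top\nabla^2V(x)A$, and $A,B$ now belong to the exact map. Hence $\Omega(x,y)-\Omega(x',y)$ does not depend on $y$.

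Fix $x,x'$ and a unit vector $e$. Choose $y$ so that $A(x,y)=te$, and let $t\to\infty$. Then $|B(x,y)|=O(t)$. Replacing $x$ by $x'$ changes $A$ and $B$ by $O(1)$. Therefore
$$\Omega(x,y)-\Omega(x',y)=-t^2e^\top\big(\nabla^2V(x)-\nabla^2V(x')\big)e+O(t).$$
The left side is constant in $t$, so $\nabla^2V$ is constant and $\pi$ is Gaussian. Thus $\sigma>0$ for all small $\epsilon$ when $\pi$ is not Gaussian. The last assertion of the theorem then follows from (4). $\blacksquare$
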